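# Accuracy from Adaptive Inductive Coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoner who cannot afford to run a computation should respect the logical relations between claims about it, and should also notice statistical regularities. Inductive coherence formalizes the first demand, chiefly by requiring probabilities to sum to one in the limit along every polynomial-time sequence of provable three-way partitions. We show that a form of the second demand follows from the first, once the polynomial-time machines may read the reasoner's probabilities.

For reasoners whose probabilities converge, this *adaptive* coherence holds if and only if no polynomial-time challenger with the same access has mean squared error that is eventually lower, by a fixed margin, in every complete consistent extension of the background theory. The largest provable margin is, up to absolute constants, the square of the largest asymptotic error on contradiction and partition tests. Hence, on efficiently listed decidable claims, an adaptively coherent reasoner either agrees in mean square with a given efficient predictor or outperforms it by a fixed margin infinitely often.

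Over a consistent, computably axiomatized extension of Peano Arithmetic, no deterministic algorithm is adaptively coherent. We construct a logical inductor that almost surely becomes so when its round-$n$ probabilities are randomly rounded to $n$ binary places.

## 1 Introduction

Two kinds of knowledge help in predicting a computation that is too expensive to run. One is logical: the output cannot be both 0 and 1. The other is statistical: similar computations output 1 about a tenth of the time.

Garrabrant, Fallenstein, Demski and Soares (2016a), building on Demski (2012), proposed *inductive coherence* as a standard for using the first kind. Its main condition concerns any polynomial-time machine whose $n$th output is a triple of sentences of which, provably, exactly one holds. The reasoner's round-$n$ probabilities for these sentences must have a sum tending to 1. Their paper closes by asking for more: if no efficient algorithm predicts a sequence of computations with lower average squared error than the constant $1/10$, the reasoner should say $1/10$ until it can work out the answers. They did not expect coherence to deliver this.

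Logical induction (Garrabrant et al. 2016b) later obtained both logical and statistical learning from a stronger criterion, which made two changes at once. The tests were allowed to see the reasoner's probabilities, and consistency checks on three sentences were replaced by traders with arbitrarily large portfolios.

In this paper we make only the first change. We keep the three axioms of inductive coherence and let the machines query the reasoner. We call the result *adaptive coherence*. Our main theorem says that it is an accuracy requirement: a reasoner whose probabilities converge is adaptively coherent exactly when no efficient challenger, even one that uses the reasoner as a subroutine, eventually beats its squared error by a fixed margin in every consistent world. Statistical learning on polynomially long lists of decidable claims follows.

The idea is as follows. Suppose a challenger's estimates for long lists of decidable claims keep scoring better than the reasoner's. The sentence "the challenger scores better on this list" can be written down without evaluating any of the claims. It is true and decidable, so it is a theorem, and the reasoner must come to believe it. But no probability distribution can be confident that a specified rival forecast will score substantially better than its own.

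The difficulty is that the reasoner is not a probability distribution. It is additive only three sentences at a time, with errors that may vanish arbitrarily slowly while the lists grow. We route the truth values of the list through a superconcentrator, which makes the accumulated error per sentence independent of the length of the list.

Section 2 proves the equivalence and a quantitative form of it. Section 3 derives the statistical consequences, including a mean-square form of the property requested above. Section 4 shows that adaptive coherence is impossible for deterministic algorithms and attainable with a vanishing amount of rounding noise.

**Other Related Work.** For exact probabilities, the equivalence of coherence, avoidance of sure loss and undominated squared error is due to de Finetti (1974). Schervish, Seidenfeld and Kadane (2002) measure incoherence by sure loss per unit stake. Dawid (1982) observed that a coherent forecaster expects to be calibrated, and our argument turns an expectation of this kind into a constraint.

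The direction from accuracy to coherence is familiar for bounded reasoners. Kosoy (2016) shows that optimal polynomial-time estimators are approximately additive, and Kato (2026) uses incoherence to certify miscalibration. Paleka et al. (2025) and Andrews and Sarkar (2026) find coherence and accuracy to be correlated in language models. Our contribution is the converse direction, for beliefs about logic. Garrabrant et al. (2015) give a separate algorithm for learning frequencies, and Dwork et al. (2021) study tests with oracle access to a predictor.

Kalton and Roberts (1983) used concentrators to prove that a nearly additive set function is close to an additive one, with a constant independent of the ground set; see also Feige, Feldman and Talgam-Cohen (2017) and Ho and Kania (2026). Lemma 1 adapts their idea to the case where additivity is known only on a short, efficiently generated list of triples. Section 4 combines the market construction of logical induction with random rounding, as used by Kakade and Foster (2008) and Vovk and Shafer (2005).

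## 2 Adaptive Coherence

Fix a consistent, computably axiomatized theory $T$ extending Peano Arithmetic, with set of sentences $\mathcal L$. A *world* is a complete consistent extension of $T$, regarded as a function $W:\mathcal L\to\{0,1\}$. The theorems are the sentences true in every world. A sentence is *decidable* if it or its negation is a theorem, so that its truth value does not depend on the world. Claims about the output of a halting computation are decidable.

A *partition* is a triple $(\phi,\psi,\chi)$ of which exactly one member holds in each world. Equivalently, $T$ proves that exactly one holds, by a proof of any length. Its *defect* under $p:\mathcal L\to[0,1]$ is $|p(\phi)+p(\psi)+p(\chi)-1|$.

**Definition 1 (Belief Sequence).** A *belief sequence* $M$ gives, for each round $n\ge1$, a function $M_n:\mathcal L\to[0,1]$ whose values are multiples of $2^{-n}$.

An *approximation scheme*, in the sense of Garrabrant et al. (2016a), is an algorithm computing rational probabilities $Q_n(\phi)$. Rounding these to $n$ binary places gives a belief sequence and changes no limit. We do not assume that $M$ is computable.

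**Definition 2 (Adaptive Sequence).** A sequence of finite objects is *adaptive* for $M$ if some oracle machine, given $n$, outputs the $n$th object in time polynomial in $n$, querying values $M_k(\phi)$ with $k\le n$. It is *quickly computable* if no queries are needed.

Such a machine has time to replay earlier rounds, so it can remember when it last acted.

**Definition 3 (Adaptive Coherence).** A belief sequence $M$ is *adaptively coherent* if:

1. $M_n(\bot)\to0$.
2. $M_n(\phi_n)$ converges for every adaptive $\{\phi_n\}$ such that each $\phi_n\to\phi_{n+1}$ is a theorem.
3. Along every adaptive sequence of partitions, the defect of the $n$th partition under $M_n$ tends to 0.

Replacing "adaptive" by "quickly computable" gives inductive coherence. We compare this definition with two ways of outperforming $M$.

**Definition 4 (Challengers and Bettors).** Consider an adaptive sequence of lists that is nonempty, or *active*, at infinitely many rounds. For a round-$n$ list with sentences $\phi_1,\dots,\phi_m$ and a world $W$, write $p_i=M_n(\phi_i)$ and $x_i=W(\phi_i)$.

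* A *challenger* attaches a rational estimate $q_i\in[0,1]$ to each sentence. Its *advantage* is $\frac1m\sum_i\big[(p_i-x_i)^2-(q_i-x_i)^2\big]$.
* A *bettor* attaches rational stakes $t_i$ with $\sum_i|t_i|=1$. Its *return* is $\sum_it_i(x_i-p_i)$.

A challenger or bettor *beats $M$ by $\delta$* if, in every world, its advantage or return is at least $\delta$ at all but finitely many active rounds. It does so *provably* if there are no exceptional rounds in any world.

**Theorem 1.** *The following are equivalent for a belief sequence $M$.*

*(a) $M$ is adaptively coherent.*

*(b) $M_n(\phi)$ converges for each $\phi$, and no bettor beats $M$ by a positive margin.*

*(c) $M_n(\phi)$ converges for each $\phi$, and no challenger beats $M$ by a positive margin.*

There is also a quantitative form, which needs no convergence. Let $\varepsilon(M)$ be the supremum of $\limsup_n M_n(\bot)$ and of the limits superior of the defects along adaptive sequences of partitions. Thus $\varepsilon(M)=0$ exactly when Properties 1 and 3 hold. Let $\delta(M)$ be the supremum of the margins $\delta\ge0$ by which challengers provably beat $M$.

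**Theorem 2.** *There is an absolute constant $C$ such that every belief sequence satisfies*
$$\tfrac19\,\varepsilon(M)^2\le\delta(M)\le C\,\varepsilon(M)^2.$$

To prove these results we first express addition by partitions. Suppose $W(\alpha)+W(\beta)=W(\xi)$ in every world. To *check $\alpha+\beta=\xi$* is to list the two partitions $(\alpha,\beta,\neg\xi)$ and $(\xi,\bot,\neg\xi)$. If both have defect at most $\varepsilon$ under $p$, subtraction shows that $f=p-p(\bot)$ satisfies
$$|f(\alpha)+f(\beta)-f(\xi)|\le2\varepsilon. \tag{1}$$

The central lemma says that such checks enforce Markov's inequality, with an error that does not depend on the number of sentences.

**Lemma 1.** *There are an absolute constant $C_0$ and a polynomial-time algorithm with the following property. Given $\phi_1,\dots,\phi_m$ and $1\le k\le m$, it outputs a list of partitions and a sentence $\tau$ that is true in exactly the worlds where at least $k$ of the $\phi_i$ hold. If $p:\mathcal L\to[0,1]$ has $p(\bot)\le\varepsilon$ and defect at most $\varepsilon$ on each listed partition, then*
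$$\frac km\,p(\tau)\le\frac1m\sum_{i=1}^mp(\phi_i)+C_0\varepsilon.$$

*Proof.* An *$m$-superconcentrator* is a directed acyclic graph with $m$ inputs and $m$ outputs in which any $s$ inputs can be joined to any $s$ outputs by $s$ vertex-disjoint paths. Gabber and Galil (1981) construct one in time polynomial in $m$ with at most $cm$ edges, where $c$ is an absolute constant. Take this graph, without isolated vertices. Attach an extra incoming half-edge $a_i$ to input $i$ and an extra outgoing half-edge $b_j$ to output $j$.

Given $x\in\{0,1\}^m$ with $s$ ones, a fixed polynomial-time flow algorithm finds vertex-disjoint paths from the inputs with $x_i=1$ to the first $s$ outputs. Extend each path by the half-edges at its ends. For each edge or half-edge $e$, we can build in polynomial time a circuit deciding from $x$ whether $e$ is used.

Let $\sigma_e$ say that this circuit accepts the truth values of $\phi_1,\dots,\phi_m$. It has polynomial size: existentially quantify one variable per wire, assert $z_i=1\leftrightarrow\phi_i$ for the input wires, and assert the gate relations and acceptance. For $\sigma_{a_i}$ use the equivalent sentence $\phi_i$ itself. Write $\tau_j=\sigma_{b_j}$. This holds exactly when at least $j$ of the $\phi_i$ do, and we take $\tau=\tau_k$.

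Consider a vertex with incoming edges $e_1,\dots,e_d$ and with $d'$ outgoing edges, counting half-edges. Put $\pi_0=\bot$ and $\pi_r=\pi_{r-1}\vee\sigma_{e_r}$. At most one incoming edge is used in any world, so we may check $\pi_{r-1}+\sigma_{e_r}=\pi_r$ for each $r$. Do the same for the outgoing edges, ending with a disjunction $\pi'_{d'}$. A path enters the vertex exactly when one leaves it, so we may also check $\pi_d+\bot=\pi'_{d'}$. Since $f(\bot)=0$, inequality (1) gives
$$\Big|\sum_{e\text{ in}}f(\sigma_e)-\sum_{e\text{ out}}f(\sigma_e)\Big|\le2\varepsilon(d+d'+1)\le4\varepsilon(d+d').$$

Sum the signed differences over all vertices. Every full edge cancels, and the degrees total at most $2(c+1)m$. The terms $p(\bot)$ cancel as well, leaving
$$\Big|\sum_ip(\phi_i)-\sum_jp(\tau_j)\Big|\le8(c+1)\varepsilon m.$$

Finally, for each $j\le k$, check $\tau_k+(\tau_j\wedge\neg\tau_k)=\tau_j$. Since $f\ge-\varepsilon$, this gives $p(\tau_j)\ge p(\tau_k)-3\varepsilon$. Hence $\sum_jp(\tau_j)\ge k\,p(\tau)-3\varepsilon m$, and the lemma holds with $C_0=8c+11$. ∎

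We can now turn a successful bet into a sentence that $M$ doubts.

**Lemma 2.** *For any bettor and rational $\gamma\in(0,1]$ there is an adaptive sequence $\{\theta_n\}$ with the following properties. At inactive rounds $\theta_n=\top$. At active rounds $\theta_n$ holds in every world where the return is at least $\gamma$. Moreover,*
$$\gamma\le(C_0+1)\,\varepsilon(M)+\liminf_{n\text{ active}}\big(1-M_n(\theta_n)\big).$$

*Proof.* Put $\theta_n=\top$ for $n\le1/\gamma$, and consider a later active round. If $t_i\ge0$, put $\psi_i=\phi_i$ and $r_i=p_i$. Otherwise put $\psi_i=\neg\phi_i$ and $r_i=1-p_i$. With $r=\sum_i|t_i|r_i$, the return in $W$ is $\sum_i|t_i|W(\psi_i)-r$.

Form a list of length $L=mn$ containing $\lfloor L|t_i|\rfloor$ copies of each $\psi_i$, padded with copies of $\bot$. In a world where the return is at least $\gamma$, the number of true entries is at least $L(r+\gamma)-m$. It is therefore at least
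$$k=\lceil L(r+\gamma-1/n)\rceil\ge1.$$
If $k\le L$, apply Lemma 1 to this list and let $\theta_n$ be the resulting sentence $\tau$. If $k>L$, no such world exists, and we put $\theta_n=\bot$.

Let $\varepsilon_n$ be the maximum of $M_n(\bot)$, the defects of the partitions $(\phi_i,\neg\phi_i,\bot)$, and the defects of any partitions supplied by Lemma 1. An oracle machine can examine all these partitions and output the worst, using $(\top,\bot,\bot)$ at other rounds. So $\limsup_n\varepsilon_n\le\varepsilon(M)$.

We have $M_n(\psi_i)\le r_i+\varepsilon_n$, so the entries of the list have average probability at most $r+\varepsilon_n$. When $k\le L$, Lemma 1 gives
$$r+\gamma-\frac1n-\big(1-M_n(\theta_n)\big)\le\frac kL\,M_n(\theta_n)\le r+(C_0+1)\varepsilon_n.$$
Thus $\gamma\le1-M_n(\theta_n)+(C_0+1)\varepsilon_n+1/n$. This also holds when $k>L$, because then $M_n(\theta_n)\le\varepsilon_n$. Take limits. ∎

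Challengers reduce to bettors through an identity. With $d_i=q_i-p_i$ and $D=\frac1m\sum_id_i^2$,
$$\text{advantage}=\frac2m\sum_id_i(x_i-p_i)-D. \tag{2}$$

**Lemma 3.** *If a challenger beats $M$ by $\delta>0$, some bettor beats $M$ by $\sqrt\delta$. If the challenger does so provably, so does the bettor.*

*Proof.* Use the stakes $t_i=d_i/\sum_j|d_j|$, skipping the finitely many active rounds at which all $d_i$ vanish. When the advantage is at least $\delta$, identity (2) gives
$$\frac1m\sum_id_i(x_i-p_i)\ge\frac{\delta+D}2\ge\sqrt{\delta D}\ge\sqrt\delta\cdot\frac1m\sum_i|d_i|.$$
So the return is at least $\sqrt\delta$. ∎

*Proof of Theorem 2.* Suppose a challenger provably beats $M$ by $\delta>0$. Apply Lemma 3, and then Lemma 2 with any positive rational $\gamma\le\sqrt\delta$. Every $\theta_n$ is a theorem, so $(\theta_n,\bot,\bot)$ is a partition and $\limsup_n(1-M_n(\theta_n))\le3\varepsilon(M)$. Hence $\gamma\le(C_0+4)\varepsilon(M)$. This proves the upper bound with $C=(C_0+4)^2$.

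For the lower bound, take a rational $\eta$ with $0<\eta<\varepsilon(M)$. If $M_n(\bot)>\eta$ infinitely often, a challenger can list $\bot$ with estimate 0 at those rounds, for an advantage above $\eta^2$.

Otherwise some adaptive sequence of partitions has $|s|>\eta$ infinitely often, where $s=1-p_1-p_2-p_3$. At those rounds list the three sentences with $q_i=p_i+s/3$. Since $\sum_i(x_i-p_i)=s$ in every world, (2) gives advantage $s^2/9>\eta^2/9$. Clipping the estimates to $[0,1]$ can only increase the advantage. ∎

So far Property 2 has played no part. Its role is to handle exceptional rounds that depend on the world.

Suppose Properties 1 and 3 hold. By (1), any adaptive sequences with $\alpha_n+\beta_n=\xi_n$ in every world satisfy
$$M_n(\alpha_n)+M_n(\beta_n)-M_n(\xi_n)\to0. \tag{3}$$
If the limits $P(\phi)=\lim_nM_n(\phi)$ also exist, then $P$ is additive and gives theorems probability 1. It is therefore induced by a countably additive probability measure $\mu$ on worlds (Gaifman 1964). Property 2, applied to constant sequences, ensures that these limits exist.

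**Lemma 4.** *Let $M$ be adaptively coherent and $\{\theta_n\}$ adaptive. If each world satisfies all but finitely many $\theta_n$, then $M_n(\theta_n)\to1$.*

*Proof.* We first show that $\lim_nM_n(\alpha_n)\le\sup_jP(\alpha_j)$ for any sequence $\{\alpha_n\}$ as in Property 2. Otherwise choose rationals with
$$\sup_jP(\alpha_j)<a<b<\lim_nM_n(\alpha_n).$$
Put $g(1)=1$. Let $g(n+1)=n+1$ if $M_n(\alpha_{g(n)})<a$, and let $g(n+1)=g(n)$ otherwise. Then Property 2 applies to $\{\alpha_{g(n)}\}$.

The first case occurs infinitely often, since the probability of any fixed $\alpha_j$ is eventually below $a$. After each sufficiently late occurrence, the next probability is $M_{n+1}(\alpha_{n+1})>b$. So $M_n(\alpha_{g(n)})$ diverges, a contradiction.

Now fix $k$ and take $\alpha_n=\bigvee_{k\le i\le n}\neg\theta_i$, where the empty disjunction is $\bot$. For $n\ge k$ the sentence $\neg\theta_n$ implies $\alpha_n$, so (3) yields
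$$\limsup_nM_n(\neg\theta_n)\le\lim_nM_n(\alpha_n)\le\mu\{W:\text{some }\theta_i\text{ with }i\ge k\text{ fails in }W\}.$$
As $k\to\infty$ these sets decrease to the empty set. Hence $M_n(\neg\theta_n)\to0$, and Properties 1 and 3 give $M_n(\theta_n)\to1$. ∎

*Proof of Theorem 1.* Assume (a). Then each $M_n(\phi)$ converges and $\varepsilon(M)=0$. If a bettor beats $M$ by a rational $\gamma>0$, each world satisfies all but finitely many of the sentences $\theta_n$ of Lemma 2. Lemma 4 gives $M_n(\theta_n)\to1$, so Lemma 2 gives $\gamma\le0$. This contradiction proves (b). Lemma 3 shows that (b) implies (c).

Assume (c). Then $\delta(M)=0$, so Theorem 2 gives Properties 1 and 3. Let $\{\phi_n\}$ be as in Property 2. The numbers $P(\phi_j)$ increase to a limit $\ell$, and for each fixed $j$, (3) gives
$$M_n(\phi_n)=P(\phi_j)+M_n(\phi_n\wedge\neg\phi_j)+o(1).$$
Thus $\liminf_nM_n(\phi_n)\ge\ell$.

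Suppose $\limsup_nM_n(\phi_n)>\ell+\eta$ for a rational $\eta>0$. Then for every $j$ there are infinitely many $n$ with $M_n(\phi_n\wedge\neg\phi_j)>\eta$. Put $n_0=1$, and let $n_{s+1}$ be the least such $n>n_s$ for $j=n_s$. At round $n_{s+1}$, let a challenger list $\phi_{n_{s+1}}\wedge\neg\phi_{n_s}$ with estimate 0. These sentences are mutually exclusive, so in each world its advantage exceeds $\eta^2$ with at most one exception. This contradicts (c), and so $M_n(\phi_n)\to\ell$. ∎

## 3 Statistical Patterns

Throughout this section $M$ is adaptively coherent and all listed sentences are decidable. Each $x_i$ is then an actual truth value, which the challenger need not be able to compute.

Theorem 1 already gives a form of calibration. Along any adaptive sequence of lists with infinitely many active rounds, the bias $\frac1m\sum_i(x_i-p_i)$ has $\liminf\le0\le\limsup$. Otherwise the stakes $1/m$ or $-1/m$ would beat $M$. For example, from each list of a quickly computable sequence, keep the sentences that $M_n$ places in a rational interval $[a,b]$. If infinitely many sublists are nonempty and their frequencies of true sentences converge, the limit lies in $[a,b]$.

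A forecaster who disagrees with a rival expects to win by their squared distance. Coherence forces $M$ to realize this gain along a subsequence.

**Theorem 3.** *Consider a challenger that lists only decidable sentences. At each active round let $A_n$ be its mean squared error minus that of $M_n$, and let $D_n=\frac1m\sum_i(p_i-q_i)^2$. Then*
$$\limsup_nA_n\ge\limsup_nD_n.$$

*Proof.* Otherwise choose rationals with $\limsup_nA_n<a<b<\limsup_nD_n$. At all sufficiently late rounds with $D_n>b$, identity (2) gives
$$\frac1m\sum_id_i(x_i-p_i)=\frac{D_n-A_n}2>\frac{b-a}2.$$
A bettor can recognize these rounds, because $D_n$ involves no truth values. Since $\frac1m\sum_i|d_i|\le1$, the stakes $d_i/\sum_j|d_j|$ beat $M$ by $(b-a)/2$. This contradicts Theorem 1. ∎

Under a stronger assumption on the estimates, almost every individual probability is determined. A *selection* from a challenger is an adaptive sequence that picks a sublist of its list at infinitely many rounds, with the $s$th pick having exactly $s$ entries. Call the challenger *stochastic for $M$* if, for every selection, the average of $x_i-q_i$ over the $s$th pick tends to 0. Informally, even with access to $M$, no selection can tell the truth values from independent coin flips with biases $q_i$. Appendix B constructs computations of this kind.

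**Theorem 4.** *Suppose a challenger lists only decidable sentences and is stochastic for $M$. For every $\eta>0$, the number of entries of its round-$n$ list with $|p_i-q_i|>\eta$ is bounded independently of $n$.*

*Proof.* We may take $\eta$ rational. Suppose the number of entries with $p_i>q_i+\eta$ is unbounded; the other sign is symmetric. After $s-1$ picks, wait for a round with at least $s$ such entries and pick the first $s$. The average of $x_i-p_i$ over this pick is at most $-\eta+o(1)$. So the stakes $-1/s$ beat $M$ by $\eta/2$, contradicting Theorem 1. ∎

Garrabrant et al. (2016a) ask about predicting one sentence per round. To pass from lists to that setting, we revise beliefs less often. Put $N_j=2^{2^j}$ and $B_j=\{n:N_j\le n<N_{j+1}\}$ for $j\ge0$. Define the *held* sequence $H$ by $H_1=M_1$ and $H_n=M_{N_j}$ for $n\in B_j$.

**Theorem 5.** *The held sequence $H$ is adaptively coherent. Let $\{\phi_n\}$ be a quickly computable sequence of decidable sentences with truth values $x_n$, and let $\{q_n\}$ be quickly computable rationals in $[0,1]$. Write $h_n=H_n(\phi_n)$. Then either*
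$$\limsup_{N\to\infty}\frac1N\sum_{n\le N}\big[(q_n-x_n)^2-(h_n-x_n)^2\big]>0
\qquad\text{or}\qquad
\lim_{N\to\infty}\frac1N\sum_{n\le N}(h_n-q_n)^2=0.$$

*Proof.* Each $H_n(\phi)$ converges. Given a challenger that beats $H$, a challenger to $M$ can simulate it through the whole of $B_j$ at round $N_j$, and copy its first nonempty list if there is one. This takes polynomial time because $N_{j+1}=N_j^2$, and it beats $M$ by the same margin. So $H$ is adaptively coherent by Theorem 1.

Let $a_n=(q_n-x_n)^2-(h_n-x_n)^2$. We have $|a_n|\le1$ and $|a_n|\le2|h_n-q_n|$. Assume that the first alternative fails.

Apply Theorem 3 to the challenger that lists $(\phi_n,q_n)_{n\in B_j}$ at round $N_j$. Since $N_j=o(|B_j|)$, it has $\limsup_j A_{N_j}\le0$, and therefore $D_{N_j}\to0$. Using Cauchy–Schwarz for the second estimate, we obtain
$$\sum_{n<N_j}(h_n-q_n)^2=o(N_j),\qquad\sum_{n<N_j}|a_n|=o(N_j). \tag{4}$$

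Suppose the second alternative also fails. By (4), there is a rational $\eta>0$ such that infinitely many blocks $B_j$ contain an $N$ with
$$\sum_{N_j\le n\le N}(h_n-q_n)^2\ge\eta N.$$
At round $N_j$, a challenger can find the least such $N$ and list the terms from $N_j$ to $N$. The length of this list lies between $\eta N$ and $N$, and $D_{N_j}\ge\eta$. By (4) and our assumption, the sum of the $a_n$ over the list is at most $o(N)$. So $\limsup_j A_{N_j}\le0$, contradicting Theorem 3. ∎

Take $q_n=1/10$. Unless $H$ itself improves on that constant, its predictions converge to $1/10$ in mean square. If the block lists are stochastic for $M$, Theorem 4 says more: for each $\eta>0$, only $O(\log\log N)$ of the first $N$ predictions differ from $1/10$ by more than $\eta$.

A hypothesis about average squared error cannot give convergence at every index. Replacing $\phi_n$ by $\top$ whenever $n$ is a square changes no asymptotic average error, yet inductive coherence forces the probabilities along the squares to tend to 1.

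## 4 An Approximation Scheme with an Adaptively Coherent Rounding

Adaptive machines can use the liar sentence against a deterministic reasoner. The argument is a logical version of the one given by Oakes (1985) against self-calibrating forecasts.

**Theorem 6.** *No computable belief sequence is adaptively coherent.*

*Proof.* If $M$ is computable, the diagonal lemma gives a quickly computable sequence of decidable sentences $\lambda_n$, each true exactly when $M_n(\lambda_n)<1/2$. A challenger learns the truth value of $\lambda_n$ with one query, while the squared error of $M_n$ is at least $1/4$. Apply Theorem 1. ∎

Very little noise is needed to avoid this. The *random rounding* of an approximation scheme $Q$ is the belief sequence $M$ obtained by rounding each $Q_n(\phi)$ to a neighboring multiple of $2^{-n}$. The roundings are independent and satisfy $\mathbb E\,M_n(\phi)=Q_n(\phi)$. Each is performed once, so repeated queries receive the same answer.

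We can also give the tests random bits. All proofs in Sections 2 and 3 remain valid if adaptive machines may read a fixed infinite bitstring $R$.

**Theorem 7.** *There is an approximation scheme $Q$ whose random rounding is adaptively coherent with probability 1, even if adaptive machines may read an independent uniformly random string $R$. The scheme $Q$ is also a logical inductor over $T$.*

Rounding changes no limit. So $Q$ is inductively coherent in the original sense, and its held version satisfies the dichotomy of Theorem 5.

To construct $Q$, treat probabilities as prices of shares that pay 1 if their sentence is true. Let $T_n$ be the first $n$ theorems in a computable enumeration of all theorems of $T$. A truth assignment is *plausible at $n$* if it respects the propositional connectives and satisfies $T_n$.

We use the *trading firm* of Garrabrant et al. (2016b, §§5.2–5.3), through the following facts. From finitely supported rational prices $Q_1,\dots,Q_{n-1}$, it computes an order $Y_n(p)$ for finitely many sentences. The order depends continuously on finitely many current prices $p(\phi)$, and is rational and computable at rational prices. Its value
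$$U_n(W)=\sum_{k\le n}\langle Y_k(Q_k),\,W-Q_k\rangle$$
is at least $-2$ for every $W$ plausible at $n$. If these values are bounded above, uniformly in $n$ and $W$, then $Q$ is a logical inductor.

Alongside the firm we place *inspectors*, which read the rounded prices $M$ and trade at those prices. Each inspector repeats a cycle. Below, $e$ ranges over polynomially clocked oracle machines, given default outputs when they misbehave, and $\eta,a,b$ range over rationals in $(0,1)$.

1. *Inspector $(\eta)$* waits until $M_n(\bot)>\eta$ and sells one share of $\bot$. This completes its cycle.
2. *Inspector $(e,a,b)$*, with $a<b$, runs $e$ each round to obtain a sentence $\phi_n$. It waits until $M_n(\phi_n)>b$ and sells one share of $\phi_n$. It then waits for a later round $n'$ with $M_{n'}(\phi_{n'})<a$ and buys one share of $\phi_{n'}$. The cycle is complete once $\phi_n\to\phi_{n'}$ has been enumerated as a theorem. For this inspector put $\eta=b-a$.
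3. *Inspector $(e,s,\eta)$*, with $s=\pm1$, runs $e$ each round to obtain a triple. It waits until the three prices satisfy $s(1-p_1-p_2-p_3)>\eta$ and buys $s$ shares of each sentence. The cycle is complete once the statement that exactly one of the three holds has been enumerated as a theorem.

Enumerate the inspectors, with the $i$th starting at round $i\ge1$. A new cycle begins on the round after the previous one is complete. Write $t_{i,n}$ for the order of inspector $i$ at round $n$, so that $\|t_{i,n}\|_1\le3$.

> **Algorithm 1.** Computing $Q_n$ from $Q_1,\dots,Q_{n-1}$.
>
> 1. Let $F_n$ be the set of sentences that the firm or the first $n$ inspectors could trade, or whose current prices they could read, during round $n$.
> 2. For $p\in[0,1]^{F_n}$, let $Z_n(p)=\sum_{i\le n}2^{-i}\,\mathbb E\,t_{i,n}$, with the expectation over $R$ and the roundings of $Q_1,\dots,Q_{n-1},p$. Put $G_n=Y_n+Z_n$.
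> 3. Search for a rational $p$ such that
> $$\sum_{\phi\in F_n}\max_{w\in\{0,1\}}G_n(p)_\phi\,\big(w-p(\phi)\big)\le2^{-n}.$$
> 4. Let $Q_n$ equal $p$ on $F_n$ and 0 elsewhere.

**Lemma 5.** *Algorithm 1 halts at every round.*

*Proof.* The machines are clocked and each query has finitely many possible answers. So $F_n$ is finite and can be computed by exploring all answers and all relevant bits of $R$.

A price $u$ rounds to the grid point $g$ with probability $\max(0,1-2^n|u-g|)$, which is continuous in $u$. The expectations in step 2 are finite sums of products of rounding probabilities with rational coefficients. Hence $G_n$ is continuous, and is exactly computable at rational points.

By Brouwer's theorem, the map sending $p$ to $p+G_n(p)$, clipped coordinatewise to $[0,1]$, has a fixed point. At that point $G_n(p)_\phi>0$ implies $p(\phi)=1$, and $G_n(p)_\phi<0$ implies $p(\phi)=0$. So the sum in step 3 vanishes there, and by continuity some nearby rational point passes the test. ∎

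Appendix A completes the proof of Theorem 7. The random string $R$ lets us extend Theorem 3 to exponentially large populations of claims, in a statement that mentions neither oracles nor rounding.

**Theorem 8.** *Let $Q$ be the scheme of Theorem 7. Suppose a randomized algorithm, in time polynomial in $n$, outputs a decidable sentence $\phi$ and a rational estimate $q\in[0,1]$. Writing $x$ for the truth value of $\phi$,*
$$\limsup_n\mathbb E\big[(q-x)^2-(Q_n(\phi)-x)^2\big]\ge\limsup_n\mathbb E\big[(Q_n(\phi)-q)^2\big].$$

*Proof.* At round $n$, let a challenger use $R$ to list $n$ independent samples. Rounding changes its $A_n$ and $D_n$ by $O(2^{-n})$. By Hoeffding's inequality and the Borel–Cantelli lemma, they almost surely differ from the two displayed expectations by $o(1)$. Apply Theorems 7 and 3. ∎

The logical induction criterion alone does not give this. In the construction of Garrabrant et al. (2016b), enumerate the traders so that the $k$th runs in time $n^k+k$. The resulting inductor is nonzero on only $n^{O(n)}$ sentences at round $n$. It therefore assigns probability 0 to almost all theorems "$u=u$" with $u$ an $n^2$-bit numeral.

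## 5 Conclusions

The axioms of inductive coherence mention no frequencies or scores. We have shown that, when their tests may consult the reasoner, they are equivalent to convergence together with accuracy that no efficient challenger dominates. Statistical learning on long lists then follows from logical consistency checks on three sentences at a time.

The change to the definition is needed. Take any inductively coherent scheme and, at round $n$, reset to 0 every sentence that is not the $n$th output of one of the first $n$ polynomially clocked machines. The scheme remains inductively coherent. But on lists of $n^2$ distinct trivial theorems, the constant estimate 1 has advantage tending to 1.

Partitions into two sentences would not suffice either. Take an adaptively coherent rounding of our $Q$, apply $g(u)=3u^2-2u^3$ to every probability, and round again deterministically. Sequences adaptive for the result are adaptive for the original. Since $g(0)=0$ and $g(u)+g(1-u)=1$, the result satisfies Properties 1 and 2 and passes all two-way partition tests. By Rosser's theorem there is a partition into three sentences, each consistent with $T$. Their limiting probabilities $a,b,c$ are positive by the non-dogmatism of logical inductors (Garrabrant et al. 2016b, §4.6). Then $g(a)+g(b)+g(c)=1-6abc<1$, so by Theorem 2 some challenger beats the result.

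Our guarantees exclude persistent defeat and allow occasional defeat. This is unavoidable: on the liar sentences for $Q$, one of the constants 0 and 1 has advantage at least $1/4$ over $Q$ infinitely often. The guarantees are also asymptotic, and Algorithm 1 is not efficient. Finally, the partitions that expose an inaccurate reasoner are easy to write down but may be very hard to verify, as in the original definition.

Logical inductors have further properties that link individual probabilities across time, such as trust in their own future beliefs. We have not derived these from adaptive coherence. It would be interesting to know whether one more axiom about boundedly many sentences is enough to obtain them.

## Appendix A: Proof that the Rounding of $Q$ is Adaptively Coherent

Let $V_{i,n}(W)=\sum_{k\le n}\langle t_{i,k},W-M_k\rangle$ be the value of inspector $i$'s trades. Let $K_{i,n}$ be the number of cycles it has completed by round $n$, and let $\eta_i$ be its parameter.

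**Lemma 6.** *If $W$ is plausible at $n$, then $V_{i,n}(W)\ge\eta_iK_{i,n}-3$.*

*Proof.* A completed cycle of the first type earns more than $\eta_i$, since $W(\bot)=0$. One of the second type, with trades at rounds $k<k'$, earns more than $b-a+W(\phi_{k'})-W(\phi_k)$. This is at least $\eta_i$ because $W$ satisfies $\phi_k\to\phi_{k'}$. One of the third type earns $s(1-p_1-p_2-p_3)>\eta_i$, because $W$ satisfies exactly one member of the triple. At most one cycle is incomplete, and it involves at most three shares. ∎

*Proof of Theorem 7.* Fix $n$ and an assignment $W$ plausible at $n$. Step 3 of Algorithm 1 gives $\langle G_k(Q_k),W-Q_k\rangle\le2^{-k}$ for each $k\le n$. Charging the inspectors the prices $M_k$ instead of $Q_k$ changes their weighted payoff at round $k$ by at most $3\cdot2^{-k}$. Summing over rounds,
$$U_n(W)+\sum_{i\le n}2^{-i}\,\mathbb E\,V_{i,n}(W)\le4.$$
By Lemma 6,
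$$U_n(W)+\sum_{i\le n}2^{-i}\eta_i\,\mathbb E\,K_{i,n}\le7.$$
In particular $U_n(W)\le7$, so $Q$ is a logical inductor.

Plausible assignments exist because $T$ is consistent, and they have $U_n(W)\ge-2$. Hence $\mathbb E\,K_{i,n}\le9\cdot2^i/\eta_i$ for all $n$. By monotone convergence, with probability 1 every inspector completes only finitely many cycles. Fix such an outcome of $R$ and the roundings.

If Property 1 failed, an inspector of the first type would complete infinitely many cycles.

Suppose Property 2 failed for the sequence computed by $e$. Choose rationals $a<b$ strictly between the lower and upper limits of its probabilities. Inspector $(e,a,b)$ never waits forever for a price, and every implication it waits for is a theorem. It would therefore complete infinitely many cycles.

Suppose Property 3 failed for the partitions computed by $e$. For some sign $s$ and rational $\eta\in(0,1)$, the trading condition of inspector $(e,s,\eta)$ holds infinitely often. Every statement it waits for is a theorem, so it too would complete infinitely many cycles.

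Thus all three properties hold. ∎

## Appendix B: A Computation that is Stochastic for $M$

**Lemma 7.** *Let $M$ be the random rounding of any approximation scheme, and let $q\in[0,1]$ be rational. There is a total computable $f:\mathbb N\to\{0,1\}$ such that, with probability 1, the following challenger is stochastic for $M$: at round $N_j$ it lists the sentences "$f(n)=1$" for $n\in B_j$, each with estimate $q$.*

*Proof.* By the recursion theorem, the program for $f$ may refer to its own index, and hence to these sentences. Put $f(0)=f(1)=0$.

Enumerate the polynomially clocked oracle machines. For a nonempty $S\subseteq B_j$, let $\rho(e,j,S)$ be the probability that machine $e$ picks $S$ at round $N_j$ and that this is its $|S|$th pick. This rational number can be computed without knowing any value of $f$.

Call $S$ *bad* for $x\in\{0,1\}^{B_j}$ if the average of $x_n-q$ over $S$ exceeds $|S|^{-1/3}$ in absolute value. Define $f$ on $B_j$ to be the first $x$ minimizing
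$$\sum_{e\le j}2^{-e}\sum_{S\text{ bad for }x}\rho(e,j,S).$$
If the $x_n$ were independent coins of bias $q$, Hoeffding's inequality would bound the probability that $S$ is bad by $2\exp(-2|S|^{1/3})$. The minimum is therefore at most
$$\sum_{e\le j}2^{-e}\sum_S\rho(e,j,S)\cdot2\exp(-2|S|^{1/3}).$$

A machine makes its $s$th pick at most once. So for fixed $e$ and $s$, the numbers $\rho(e,j,S)$ with $|S|=s$ sum to at most 1 over all $j$ and $S$. The minima therefore have a finite sum over $j$. Each machine has a finite expected number of bad picks, and so with probability 1 every machine makes only finitely many. ∎

Combining this with Theorem 4, every scheme whose rounding is almost surely adaptively coherent must sometimes give non-extreme probabilities to decidable claims. For each rational $q\in[0,1]$ there is a computation on which, for every $\eta>0$, its held version is within $\eta$ of $q$ at all but $O(\log\log N)$ of the first $N$ inputs.
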